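# Scouted Tree Search: Instance-optimal Black-box Optimization with Reconfiguration Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaying evaluations on purpose lets a black-box optimizer share work, since similar configurations can then be measured one after another. We ask how much work can be shared. Each evaluation pays a fee, plus a reconfiguration cost proportional to its distance from the previous one. The benchmark is a planner who knows the Lipschitz objective and takes the cheapest route that certifies an $\epsilon$-optimal point. We propose Scouted Tree Search (STS) and prove that, in every doubling metric space, its expected cost is within a constant factor of this benchmark. The factor depends only on the doubling constant and on the slack in the Lipschitz bound. On $[0,1]^D$, this identifies the optimal cost as an explicit integral. We also show that the two costs cannot be minimized separately. On an interval, keeping the number of evaluations within a factor $G$ of optimal forces travel of order $\log(1/\epsilon)/\log G$, whatever the order of evaluation, and this is tight.

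## 1 Introduction

Black-box optimization looks for
$$x^*\in\arg\max_{x\in\mathcal X}f(x)$$
when $f$ can only be probed one point at a time. If $f$ is the throughput of a database or the reading of a mobile sensor, a probe has two prices. One is the measurement. The other is bringing the system from its last configuration to the new one.

**Procrastination as Work Sharing.** Wang, Basu and Trummer (2021) analyse hierarchical tree search under delayed feedback. One of their motives is that delay can be useful. The database tuner UDO (Wang, Trummer and Basu, 2021) holds requests back and reorders them to reduce reconfiguration. Their analysis bounds what delay costs in regret, but not what it saves. We ask for the limit of these savings:

*Can a search that discovers $f$ as it goes spend as little as a planner who knows $f$ and chooses both the points and their order?*

There are two obstacles. First, the resolution at which a region must be examined depends on the maximum of $f$, which may lie far away. A search that leaves too early must return, and one that stays too long wastes work. Second, a partition tree distorts distances. On $[0,1]$, the dyadic tree down to resolution $\epsilon$ has total edge length of order $\log(1/\epsilon)$, whereas a single pass has length one. Even a perfect walk on that tree would not answer the question.

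**Approaches to Costly Search.** When only evaluations are counted, the cost of a certificate is well understood. Hansen, Jaumard and Lu (1991) treat the interval. Bachoc, Cesari and Gerchinovitz (2021) characterize it in $\mathbb R^D$ up to a logarithm, using the DOO algorithm (Munos, 2011). See also de Montbrun and Gerchinovitz (2023) and Zhao (2026). Movement has been studied through path-planning rules (Sântejudean and Buşoniu, 2021) and through regret bounds (Koren, Livni and Mansour, 2017; Chen and Al Kontar, 2024). We know of no comparison with the best route for the given function.

The closest algorithmic work is explorable heap selection (Karp, Saks and Wigderson, 1986), where a walker on a binary tree with unit edges must find the $n$ best nodes. Borst et al. (2022) do so in $O(n\log^3n)$ expected moves. That problem has our first obstacle but not the second. Online graph exploration (Baligacs, Coester and Zbysiński, 2026) goes beyond trees, but there every vertex must be visited, so the first obstacle is absent.

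*Table 1: Guarantees relative to the optimum for the given instance.*

| Work | Cost counted | Space | Factor |
|---|---|---|---|
| Bachoc et al. (2021) | evaluations | subsets of $\mathbb R^D$ | $O(\log(1/\epsilon))$ |
| Borst et al. (2022) | travel | unit-edge binary tree | $O(\log^3 n)$ |
| **STS** | evaluations and travel | any doubling space | $O(1)$ |

**Our Contributions.**

1. *Algorithmic:* We give an online sweep that is competitive once a target level is supplied (Section 3.1). STS finds such levels by running itself on a random sample of cells (Section 3.2).
2. *Theoretical:* STS is constant-competitive in every doubling space (Theorem 1). On a cube, the optimal cost is an explicit integral (Corollary 1).
3. *Trade-off:* We determine how much travel is forced by economy in evaluations on an interval (Theorem 2).

Pairing an expensive recursive search with a cheap threshold test goes back to Karp et al. (1986) and appears in Chan (1999). Borst et al. (2022) take thresholds from a random subtree, and Floyd and Rivest (1975) estimate ranks from a sample. Our packing arguments follow the literature on certificates. The new ingredients are the sweep and the randomized caps, which stop losses from accumulating across scales.

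## 2 Background and Problem Formulation

**Structure of the Domain.** The optimizer knows a compact metric space $(\mathcal X,\ell)$ of diameter at most 1. Balls $B(x,t)$ are closed.

**Assumption 1 (Doubling).** Every ball of radius $2t$ is covered by $\kappa$ balls of radius $t$.

A set is *$t$-separated* if its pairwise distances exceed $t$. Assumption 1 gives the *packing bound*: for $a\ge1$, a $t$-separated subset of a ball of radius $at$ has at most $\kappa^2a^{\log_2\kappa}$ points. Intervals, cubes, finite grids and arbitrary compact subsets of $\mathbb R^D$ are all covered.

**Structure of the Objective.** The optimizer knows that $f$ is 1-Lipschitz. Write $f^*=\max f$ and $\Delta=f^*-f$. As in Bachoc et al. (2021), the comparison with the optimum assumes that this bound is not tight.

**Assumption 2 (Slack).** The function $f$ is $(1-\eta)$-Lipschitz for some $\eta\in(0,1)$, unknown to the optimizer.

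**Cost of a Route.** Evaluations are exact, and the only delays are those the optimizer chooses. For known $\lambda\ge0$ and $\mu>0$, evaluating $x_1,\dots,x_k$ in this order costs
$$\lambda k+\mu\Big(1+\sum_{i<k}\ell(x_i,x_{i+1})\Big).$$
The sum is the *length* of the route, and the 1 pays for the initial set-up.

**Definition 1 (Certificate).** For $\epsilon\in(0,1]$, a route is a *certificate* if
$$\min_i\{f(x_i)+\ell(x,x_i)\}\le\max_i f(x_i)+\epsilon\qquad\text{for all }x\in\mathcal X.$$
This says exactly that the best evaluated point has simple regret at most $\epsilon$ for every 1-Lipschitz function consistent with the data.

**Performance Metric.** Let $\mathrm{OPT}(f)$ be the infimum of the cost over all certificates for $f$. An algorithm is *certified* if it stops only at a certificate. It then pays at least $\mathrm{OPT}(f)$ on every run. Computation is not charged.

The letter $C$ denotes constants that depend only on $\kappa$. Except in the statements of results, we rescale so that $\mu=1$.

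## 3 STS: Scouted Tree Search

### 3.1 Sweeping at a Given Level

For a *level* $y\in[-\infty,\infty)$, put
$$r_y(x)=\max\{y-f(x),0\}+\epsilon .$$
This is 1-Lipschitz in $x$, and continuous and nondecreasing in $y$. A point $p$ *covers* $x$ at level $y$ if $\ell(p,x)\le r_y(p)/4$. Coverage persists at higher levels. Fix a maximal $(\epsilon/8)$-separated set $X\subseteq\mathcal X$, which is finite.

**Lemma 1.** Points that cover $X$ at level $f^*$ form a certificate.

A *task* $(Y,o,\delta)$ consists of a set $Y\subseteq X$, a base point $o\in Y$ whose value is known, and a scale $\delta\ge\operatorname{diam}Y$. Its *weight* $W(Y,y)$ is 0 if $o$ covers $Y$ at level $y$. Otherwise it is the minimum of
$$\lambda k+\text{length}+\delta\tag{1}$$
over routes of $k$ points in $Y$ that cover $Y$ at level $y$. The weight is nonincreasing in $y$.

**The sweep.** Fix a minimum spanning tree $T$ of $Y$. The procedure $\mathrm{Sweep}(Y,y)$ calls $\mathrm{Visit}(o)$, defined as follows.

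> $\mathrm{Visit}(x)$: Evaluate $x$ and mark the points of $Y$ in $B(x,r_y(x)/12)$. For each edge $aa'$ of $T$ with $a$ in this ball, if $a'$ is still unmarked, move to $a'$, call $\mathrm{Visit}(a')$, and return to $x$.

**Lemma 2.** The sweep marks all of $Y$. If $W(Y,y)>0$, its cost, counted as in (1), is at most $C_1W(Y,y)$, where $C_1\ge1$ depends only on $\kappa$.

**Estimating weights.** Given some evaluated points that include $o$, let $\underline r_y(x)$ be the larger of $\epsilon$ and $\max_p\{r_y(p)-\ell(p,x)\}$, with $p$ ranging over those points. Let $\widetilde W$ be the weight computed with $\underline r_y$ in place of $r_y$. It is observable, nonincreasing and right-continuous in $y$, and always $\widetilde W\ge W$.

If the evaluated points cover $Y$ at level $y$, then $\underline r_y\ge\frac35r_y$ on $Y$. The sweep's route is then admissible in the definition of $\widetilde W$, because $\frac1{12}\le\frac35\cdot\frac14$. Hence
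$$\widetilde W(Y,y)\le C_1W(Y,y)\quad\text{once $Y$ is covered at level }y.\tag{2}$$

### 3.2 Algorithmic Framework

**Processes.** A *process* has its own memory, random bits and clock. Moving takes time equal to the distance, and evaluating takes time $\lambda$. A process may idle or be paused at any instant, and an action is carried out once its time has been paid in full. By the triangle inequality, the true cost never exceeds the elapsed time.

Each process announces a nonincreasing level, its *front*. It *passes* $y$ when its front is at most $y$. To *merge* processes with slice $q$, repeatedly move to the position of the member with the highest front and run it for time $q$. The front of the merge is the highest front among its members. A member may join late, provided that it does not raise this front.

**Lemma 3.** Suppose that at most $m$ members work in a set of diameter at most $h$, and that member $i$ passes $y$ at its own time $t_i$. Then the merge passes $y$ by time $(1+h/q)(\sum_it_i+mq)$.

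Indeed, until then every slice goes to a member that has not passed, and member $i$ receives at most $\lceil t_i/q\rceil$ such slices.

**Hierarchical partition.** Given a task $(Y,o,\delta)$, put $\delta_j=\delta A^{-2j^3}$ for a constant $A\ge3$. Choose nested maximal $\delta_j$-separated subsets $\{o\}=N_0\subseteq N_1\subseteq\cdots$ of $Y$. They eventually equal $Y$. The points of $N_j$ are the nodes of *generation* $j$.

The parent of $z\in N_{j+1}$ is a nearest point of $N_j$, so every point of $N_j$ is its own child. The *cell* $Y_u$ of a generation-$j$ node $u$ is the set of its descendants. It lies in $B(u,2\delta_j)$. The node has at most $m_j=\kappa^2(\delta_j/\delta_{j+1})^{\log_2\kappa}$ children.

Write $w_u(y)$ for the weight of the task $(Y_u,u,4\delta_j)$, and $\widetilde w_u(y)$ for its estimate.

**Screening.** A child $z$ of $u$ is *screened* at level $y$ if $\ell(z',z)\le r_y(z')/12$ for some evaluated child $z'$ of $u$. If $z\ne z'$, then $\ell(z',z)>\delta_{j+1}$. In that case $z'$ covers all of $Y_z$, and $r_y(z)>8\delta_{j+1}$, so $w_z(y)=0$. The *screening level* of $z$ is the least level at which it is screened.

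**Parameters.** Let $K=16(C_1+1)$. Constants $M\ge2$, $C_3$ and $p\in(0,1)$ are fixed in Appendix A.3. Put
$$A=2M/p,\qquad\Gamma=\sup_{j\ge0}2^{j+2}(m_j+1)A^{-j^3},\qquad R=\Gamma/p .$$
The supremum is finite because $\log m_j=O(j^2)$.

> **Algorithm 1: STS$(Y,o,\delta)$.** For $n=\delta,2\delta,4\delta,\dots$:
> 1. Set the *grants* $g_j=nA^{-j^3}$ for $j\ge0$. Draw the *caps* $b_j=2^{U_j}Mg_j$ for $j\ge1$, with $U_j$ uniform on $\{1,\dots,j^2\}$.
> 2. Run a fresh $\mathrm{Manager}(o,0)$ for time $4C_3\Gamma n$, then return to $o$.
>
> The front of STS is the least level at which its evaluations cover $Y$.
>
> **Manager$(u,j)$** merges the following processes with slice $2^{j+2}\delta_j$.
> - One process performs $\mathrm{Round}(u,s)$ for $s=g_j,2g_j,4g_j,\dots$. Its front is the least level reported so far, initially $+\infty$.
> - When a child $z$ is first promoted, $\mathrm{Manager}(z,j+1)$ joins. In this merge, its front is the smaller of its own front and the front of the rounds just before the promoting round.
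>
> **Round$(u,s)$**, with $b=b_{j+1}$, starts knowing only $f(u)$.
> 1. *Screen.* Repeatedly evaluate the unevaluated child with the highest screening level, breaking ties by a fixed rule, as long as the fees total at most $s$. Let $y_0$ be the highest screening level that remains, or $-\infty$ if no child remains. Let $Z$ be the set of evaluated children, including $u$.
> 2. *Scout.* Select each $z\in Z$ independently with probability $p$. For each selected $z$, start an independent copy of $\mathrm{STS}(Y_z,z,4\delta_{j+1})$, called a *scout*. A scout retires, with front $-\infty$, at its own time $Rb$. Merge the scouts with slice $4\delta_j$ for time $64\Gamma s$.
> 3. *Estimate.* Let $\hat y$ be the least level $y\ge y_0$ with $\sum_{z\text{ selected}}\min\{\widetilde w_z(y),b\}\le Kps$.
> 4. *Sweep.* For each $z\in Z$ that does not cover its own cell at level $\hat y$, run $\mathrm{Sweep}(Y_z,\hat y)$ for time at most $C_1b$. Abort the round if these times would total more than $2C_1Ks$. Otherwise *promote* the children whose sweeps did not finish, and *report* $\hat y$.

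A task with $\delta\le\epsilon/4$ is covered by its base point at every level, and STS does nothing on it. Scouts have scale at most $\delta/2$, so the recursion is finite.

Recursive search is expensive, but it is applied only to a fraction $p$ of the cells. The other cells are swept cheaply at the level the scouts suggest. Cells that are too heavy to be represented in a sample are postponed and receive their own managers.

### 3.3 Adapting to the Unknown Level

**Proposition 1.** For every task and every level $y$, the expected time until $\mathrm{STS}(Y,o,\delta)$ covers $Y$ at level $y$ is at most $R\,W(Y,y)$. The constant $R$ depends only on $\kappa$.

To optimize $f$, evaluate any $o\in X$, run $\mathrm{STS}(X,o,1)$, and stop as soon as the evaluations form a certificate.

**Theorem 1 (Instance optimality).** This algorithm is certified. Under Assumptions 1 and 2, for all $\epsilon\in(0,1]$, $\lambda\ge0$ and $\mu>0$,
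$$\mathbb E[\mathrm{cost}]\le C\,\eta^{-\log_2\kappa}\,\mathrm{OPT}(f).$$

**Corollary 1 (Cubes).** Let $\mathcal X=[0,1]^D$ with the supremum norm, $D\ge1$. Up to factors depending only on $D$ and $\eta$, both $\mathrm{OPT}(f)$ and the expected cost of STS equal
$$\lambda\int_{\mathcal X}\frac{dx}{(\Delta(x)+\epsilon)^{D}}+\mu\int_{\mathcal X}\frac{dx}{(\Delta(x)+\epsilon)^{D-1}} .$$

**Consequences of Theorem 1.**

1. *Foresight is worth only a constant.* No buffer, delay or reordering rule, even one tuned to $f$, beats STS by more than a constant factor.
2. *Travel removes one dimension.* Suppose that $\operatorname{vol}\{\Delta\le t\}=O(t^{D-d})$, which corresponds to near-optimality dimension $d$. For $d>0$, the first integral is $O(\epsilon^{-d})$. The second is $O(\epsilon^{1-d})$ for $d>1$, is $O(\log(1/\epsilon))$ for $d=1$, and stays bounded for $d<1$.
3. *Beyond the evaluation count.* The first integral is the one studied by Bachoc et al. (2021). The second is the price of reconfiguration.

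### 3.4 Trading Evaluations for Travel

STS uses the ratio $\lambda/\mu$. One might hope to avoid this by keeping the evaluations optimal and saving travel through reordering alone. This fails already on $[0,1]$. There, let $N^*(f)$ be the least size of a certificate. Sorting such a certificate gives a route of length at most 1, so the planner faces no trade-off.

**Theorem 2 (Price of economy in evaluations).** Let $\mathcal X=[0,1]$ and let $G\ge2$ be an integer. There are absolute constants $c,c'>0$ such that the following hold.

1. If a certified algorithm makes at most $G\,N^*(f)$ evaluations in expectation on every $\frac12$-Lipschitz $f$, then its expected route length on $f\equiv0$ is at least $c\log(1/\epsilon)/\log G-1$.
2. A deterministic certified algorithm makes at most $c'G\,N^*(f)$ evaluations on every such $f$, with route length at most $c'(1+\log(1/\epsilon)/\log G)$.

## 4 Discussion and Future Work

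An online search can share all the reconfiguration work that an informed planner can, up to a constant factor. In general it must pay for this with extra evaluations, at an exchange rate set by the two costs.

The constants in our proof are very large, and the estimates $\widetilde W$ are shortest-route computations. We therefore make no claim of practical efficiency and report no experiments. We do not know whether randomization is necessary. Noise, multiple fidelities and externally imposed delays are not treated. Neither are reconfiguration costs that depend on only some of the coordinates, as with the heavy parameters of UDO.

## Appendix A: Proof Details

### A.1 Covers and Sparse Sets

**Proof of Lemma 1.** Every $x\in\mathcal X$ is within $\epsilon/8$ of $X$. So some evaluated $x'$ satisfies $\ell(x,x')\le\Delta(x')/4+3\epsilon/8$, and thus $f(x')+\ell(x,x')\le f^*+3\epsilon/8$.

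For $x=x^*$ we also have $\Delta(x')\le\ell(x^*,x')$, which gives $\Delta(x')\le\epsilon/2$. The best evaluated value is therefore at least $f^*-\epsilon/2$. ∎

Fix a level and write $r=r_y$. A set $P$ is *sparse* if $\ell(x,x')>\min\{r(x),r(x')\}/12$ for all distinct $x,x'\in P$. A route $q_1,\dots,q_k$ *$\eta$-dominates* $P$ if every $x\in P$ has a $q_i$ with
$$\ell(x,q_i)\le r(q_i)\quad\text{and}\quad r(x)\ge\eta\,r(q_i).$$
A route that covers $P$ dominates it with $\eta=3/4$. Write $\mathrm{MST}(P)$ for the length of a minimum spanning tree, and $C_\eta$ for constants of the form $C\eta^{-\log_2\kappa}$.

**Lemma 4.** If a route of $k$ points and length $L$ $\eta$-dominates a sparse set $P$, then
$$|P|\le C_\eta k,\qquad\sum_{x\in P}r(x)+\mathrm{MST}(P)\le C_\eta\big(L+\max_ir(q_i)\big).$$

*Proof.* Cut the route into runs. A run starts at an anchor $a$ and ends just before the first later point at distance more than $r(a)/2$ from $a$. Then $\sum_ar(a)\le2L+\max_ir(q_i)$.

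Assign each $x\in P$ to the run of a point that dominates it. If that run has anchor $a$, then $\ell(x,a)\le2r(a)$ and $\eta r(a)/2\le r(x)\le3r(a)$. The points assigned to one run are $\eta r(a)/24$-separated, so there are at most $C_\eta$ of them. This bounds $|P|$ and $\sum r(x)$.

Join consecutive anchors, and join each $x$ to its anchor. This tree has length at most $L+C_\eta\sum_ar(a)$, and $\mathrm{MST}(P)$ is at most twice that. ∎

### A.2 Cost of a Sweep

**Lemma 5.** The sweep marks all of $Y$. If a route in $\mathcal X$ with $k$ points and length $L$ $\eta$-dominates $Y$, then the sweep's fees and travel total at most $C_\eta(\lambda k+L+\max_ir(q_i))$.

*Proof.* When the sweep ends, no edge of $T$ joins a marked point to an unmarked one. So all of $Y$ is marked. The set $P$ of evaluated points is sparse, because each was unmarked when it was chosen.

Consider a call from $x$ to $a'$ through the edge $e=aa'$. It costs travel $2\ell(x,a')$, and different calls use different edges and different points $a'$.

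- If $|e|\le r(x)/6$, then $\ell(x,a')\le r(x)/4\le r(a')/3$.
- Otherwise call $e$ *long*. Then $\ell(x,a)\le|e|/2$ and $\ell(x,a')\le3|e|/2$.

Let $E$ be the total length of the long edges used, and let $P'$ consist of $P$ and their endpoints $a$. Break ties among distances by the order used to construct $T$. Each long edge is the lightest edge across some cut of $Y$, hence also across the induced cut of $P'$. So all of them belong to the minimum spanning tree of $P'$.

Attaching each $a$ to its $x$ gives
$$E\le\mathrm{MST}(P')\le\mathrm{MST}(P)+E/2 .$$
The total travel is therefore at most $\sum_{x\in P}r(x)+6\,\mathrm{MST}(P)$. Apply Lemma 4. ∎

**Proof of Lemma 2.** If $W(Y,y)>0$, then $r(o)<4\delta$, so $r<5\delta$ on $Y$. Apply Lemma 5 to a route attaining $W(Y,y)$. ∎

### A.3 Proof of Proposition 1

We use induction on the scale, halving $\delta$ at each step. The case $\delta\le\epsilon/4$ is trivial, and we may assume the proposition for all scouts.

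Fix a level $y^*$ with $W=W(Y,y^*)>0$, so that $W\ge\delta$. Write $r=r_{y^*}$ and $w_z=w_z(y^*)$. Consider a stage of Algorithm 1 with $n\ge W$. Until Step 5, constants $C$ do not depend on $M$, $p$, $A$ or $\Gamma$.

The choice of parameters gives
$$b_{j+1}\le p\,g_j,\qquad g_j\le b_j/M\ \ (j\ge1),\qquad2^{j+2}(m_j+1)\delta_j\le\Gamma g_j.\tag{3}$$
The first inequality uses $(j+1)^3-j^3\ge(j+1)^2$ and $A=2M/p$. The last uses $\delta\le n$.

The fronts of managers are valid: if $\mathrm{Manager}(u,j)$ has front $y$, then $Y_u$ has been covered at level $y$. Indeed, a round that reports $\hat y$ covers at that level every child cell that it does not promote. A promoted cell was covered at all levels reported before its first promotion, and its own manager accounts for lower levels, by induction from the deepest generation.

We also use the following *doubling bound*. Suppose that attempts have budgets $g,2g,4g,\dots$, and that each attempt with budget at least $\sigma$ succeeds independently with probability at least $3/4$. Then the budgets up to and including the first success have expected sum at most $3\max\{g,2\sigma\}$. To see this, let $s_0$ be the first budget that is at least $\sigma$. The budgets up to $s_0$ sum to less than $2s_0$, and the later ones contribute at most $\sum_{i\ge1}2^is_04^{-i}=s_0$.

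**Step 1: Localizing the optimal route.** Let $q_1,\dots,q_k$ attain $W$. Define a measure $\omega$ that gives mass $\lambda+\ell(q_i,q_{i+1})$ to $q_i$ for $i<k$, and mass $\lambda+\delta$ to $q_k$. Its total mass is $W\le n$.

For a node $z$ of generation $j\ge1$, put $B_z=B(z,12\delta_j)$. We claim that
$$w_z\le C\,\omega(B_z).\tag{4}$$

Assume that $w_z>0$. Then $r(z)<8\delta_j$, so $r<10\delta_j$ on $Y_z$. Any $q_i$ that covers a point of $Y_z$ thus has $r(q_i)<\frac{40}3\delta_j$ and lies in $B(z,6\delta_j)$. These points form a nonempty subroute that covers $Y_z$, and its fees are at most $\omega(B_z)$.

Between two consecutive points of the subroute, the original route either stays in $B_z$ or leaves it. In the first case, the masses along the way bound the distance between the two points. In the second, the masses before the exit total at least $6\delta_j$, while the distance is at most $12\delta_j$. So the subroute has length at most $2\omega(B_z)$.

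After the last point of the subroute, the route either leaves $B_z$ or ends inside it. Either way $\omega(B_z)\ge\delta_j$. Since the sweep gives an admissible route for $w_z$, Lemma 5 yields (4).

By packing, the balls $B_z$ of one generation overlap at most $C$ times. Hence
$$\sum_{z\in N_j}w_z\le Cn.\tag{5}$$

Next we bound the screening fees. Let $F_u$ be the set of children other than $u$ that the screening rule, run without a budget, evaluates before all children are screened at level $y^*$. This set is deterministic and sparse. We claim that, summing over the nodes of all generations,
$$\lambda\sum_u|F_u|\le Cn.\tag{6}$$

Assign each $z\in F_u$ to a point $q$ of the optimal route that covers it, and put $t=r(q)$. Let $u$ have generation $j$. Since $u$ does not screen $z$, we have $r(u)<12\delta_j$. Thus $3t/4\le r(z)<13\delta_j$, and $\delta_j>t/18$. Let $i$ be the last generation with $\delta_i>t/18$.

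- If $j<i$, then $z\in N_i\cap B(q,t/4)$, which has at most $C$ points. Moreover $z\in N_{j+1}\setminus N_j$ determines $j$ and $u$.
- If $j=i$, then $u\in N_i\cap B(q,6\delta_i)$, which has at most $C$ points. Each sparse set $F_u$ has at most $C$ points in $B(q,t/4)$.

So each $q$ receives at most $C$ assignments. As $\lambda k\le n$, this proves (6).

**Step 2: One round.** Fix the caps and a node $u$ of generation $j$, and put $b=b_{j+1}$. By (3), a round with budget $s$ spends at most $\Gamma s$ on travel while screening, and at most $\Gamma s$ on travel between sweeps. Its total time is therefore at most $C\Gamma s$. Each unfinished sweep uses time $C_1b$, so the round promotes at most $2Ks/b$ children.

Define
$$\sigma_u=\lambda|F_u|+\sum_{z\text{ child of }u}\min\{w_z,b\}.$$
We show that if $s\ge\sigma_u$, then the round reports a level $\hat y\le y^*$ with probability at least $3/4$. Screening gives $y_0\le y^*$. We exclude three bad events.

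(a) *The scouts are too slow.* Let $\tau_z$ be the time a scout on $z$ would need to cover its cell at level $y^*$ if it never retired. By induction, $\mathbb E\tau_z\le Rw_z$. The scout passes $y^*$ at its own time $\min\{\tau_z,Rb\}$, whose mean is at most $R\min\{w_z,b\}$.

By Lemma 3 and (3), the expected time for the merge to pass $y^*$ is at most $2(pRs+\Gamma s)=4\Gamma s$. It exceeds $64\Gamma s$ with probability at most $1/16$.

(b) *The estimate is too high.* Outside (a), inequality (2) bounds the sum in the estimation step at level $y^*$ by
$$\sum_{z\text{ selected}}\Big(C_1\min\{w_z,b\}+b\,\mathbf 1\{\tau_z>Rb\}\Big).$$
Markov's inequality gives $b\,\mathbb P(\tau_z>Rb)\le\min\{w_z,b\}$. So the displayed sum has mean at most $(C_1+1)ps$, and it exceeds $Kps$ with probability at most $1/16$. Outside (a) and (b), we have $\hat y\le y^*$.

(c) *The sample is too light.* Put $S(y)=\sum_{z\in Z}\min\{w_z(y),b\}$. Its terms are nonincreasing and take finitely many values. If $S$ exceeds $2Ks$ somewhere, choose among such levels a $y'$ that minimizes $S$. At every such level, each term is at least its value at $y'$.

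The sum of the selected terms at $y'$ has mean $pS(y')$ and variance at most $pbS(y')$. By Chebyshev's inequality and $b\le ps$, it is at most $Kps$ with probability at most
$$\frac{4b}{pS(y')}\le\frac2K\le\frac1{16}.$$
Since $\widetilde w_z\ge w_z$, outside this event we have $S(\hat y)\le2Ks$. By Lemma 2, the sweeps then take time at most $C_1S(\hat y)\le2C_1Ks$, and the round is not aborted.

The three events have total probability less than $1/4$, as claimed.

**Step 3: Summing over generations.** Fix in advance independent random bits for the rounds of every node. Call a round of $u$ *counted* if no earlier round of $u$ reported a level at most $y^*$. Let $\Sigma_u\ge g_j$ be the total budget of the counted rounds.

Put $\mathcal A_0=\{o\}$, and let $\mathcal A_{j+1}$ be the set of children promoted in counted rounds of nodes of $\mathcal A_j$. Write $\Sigma_j=\sum_{u\in\mathcal A_j}\Sigma_u$ and $\Sigma=\sum_j\Sigma_j$. Only finitely many generations are nonempty, since cells with $\delta_j\le\epsilon/16$ are never promoted.

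Given the caps, $\mathcal A_j$ is independent of the random bits of generation $j$. Step 2 and the doubling bound give $\mathbb E\Sigma<\infty$ and
$$\mathbb E\Sigma_j\le6\,\mathbb E\Big[|\mathcal A_j|g_j+\sum_{u\in\mathcal A_j}\sigma_u\Big],\qquad|\mathcal A_{j+1}|\,b_{j+1}\le2K\Sigma_j.\tag{7}$$
By (3) and (7), the grants satisfy
$$\sum_j|\mathcal A_j|g_j\le n+2K\Sigma/M .$$
The screening part of $\sum\sigma_u$ is at most $Cn$ by (6). It remains to bound the capped weights of the children.

Put $V_j=\bigcup_{u\in\mathcal A_j}B(u,12\delta_j)$. A child $z$ of a node of $\mathcal A_j$ has $B_z\subseteq V_j$. In particular, $V_{j+1}\subseteq V_j$. Split these children into two groups.

- *Children whose ball $B_z$ misses $V_{j+1}$.* By (4) and bounded overlap, their weights total at most $C\omega(V_j\setminus V_{j+1})$. The sum over $j$ is at most $Cn$.
- *The other children.* Each lies within $24\delta_{j+1}$ of $\mathcal A_{j+1}$, so there are at most $C|\mathcal A_{j+1}|$ of them.

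For the second group, with $b=b_{j+1}$, use
$$\min\{w_z,b\}\le b/M+b\,\mathbf 1\{b<Mw_z\}.$$
By (7), the first terms total at most $C\Sigma_j/M$. The cap $b$ is uniform on $(j+1)^2$ values in geometric progression with ratio 2, so
$$\mathbb E\big[b\,\mathbf 1\{b<Mw_z\}\big]\le\frac{2Mw_z}{(j+1)^2}.$$
Sum this over all of $N_{j+1}$ using (5), and then over $j$. The second terms have expected total at most $CMn$.

Altogether, for a constant $C_2\ge1$ depending only on $\kappa$,
$$\mathbb E\Sigma\le C_2\big(Mn+\mathbb E\Sigma/M\big).\tag{8}$$

**Step 4: From budgets to time.** Let $t(u)$ be the own time at which $\mathrm{Manager}(u,j)$ passes $y^*$. A child first promoted after the counted rounds joins with a front that is already at most $y^*$. Lemma 3, Step 2 and (3) give
$$t(u)\le(1+2^{-j})\Big(C\Gamma\Sigma_u+\Gamma g_j+\sum_{z\in\mathcal A_{j+1}\text{ child of }u}t(z)\Big).$$
Since $g_j\le\Sigma_u$ and $\prod_{j\ge0}(1+2^{-j})<5$, unrolling gives $t(o)\le C\Gamma\Sigma$.

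**Step 5: Fixing the constants.** Take $M=2C_2$. Then (8) gives $\mathbb E\Sigma\le2C_2Mn$, and so $\mathbb E\,t(o)\le C_3\Gamma n$. Here $C_3$ depends only on $\kappa$, and in particular not on $p$.

By Markov's inequality, a stage with $n\ge W$ covers $Y$ at level $y^*$ with probability at least $3/4$. Each stage lasts at most $(4C_3+1)\Gamma n$, including the return to $o$. By the doubling bound and $W\ge\delta$, the expected total time is at most
$$6(4C_3+1)\,\Gamma W .$$
Take $p=1/(6(4C_3+1))$. The bound becomes $\Gamma W/p=RW$, which closes the induction. The constants were chosen in the order $C_1,K,M,C_3,p,A,\Gamma,R$, each depending only on $\kappa$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemma 1 and Proposition 1, the expected cost is at most $\lambda+1+R\,W(X,f^*)$.

Let $q_1,\dots,q_k$ be any certificate, and put $r=\Delta+\epsilon\le2$. Every $x\in\mathcal X$ has a $q_i$ with $f(q_i)+\ell(x,q_i)\le f^*+\epsilon$, that is, $\ell(x,q_i)\le r(q_i)$. Assumption 2 then gives
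$$r(x)\ge r(q_i)-(1-\eta)\ell(x,q_i)\ge\eta\,r(q_i).$$
So every certificate $\eta$-dominates $\mathcal X$. By Lemma 5, $W(X,f^*)\le C_\eta\,\mathrm{OPT}(f)$. Finally, $\lambda+1\le\mathrm{OPT}(f)$. ∎

**Proof of Corollary 1.** Let $P$ be a maximal sparse subset of the cube for $r=\Delta+\epsilon$. The balls $B(x,r(x)/12)$, $x\in P$, cover the cube, and the balls $B(x,r(x)/26)$ are disjoint. On each of them $r$ is comparable to $r(x)$. Hence $\sum_{x\in P}(\lambda+r(x))$ is comparable to $\int(\lambda+r)r^{-D}$.

Every certificate $\eta$-dominates $P$. By Lemma 4, this sum is at most $C_\eta\mathrm{OPT}(f)$.

Conversely, $P$ is a certificate by Lemma 1. The cube is connected, so the intersection graph of the covering balls is connected. An edge at $x$ in this graph has length at most $r(x)$. Thus $P$ has a route of length at most $2\sum r(x)$. The balls also cover a segment of length one, so $\sum r(x)\ge1$ absorbs the set-up cost. Theorem 1 transfers the estimate to STS. ∎

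### A.5 Proof of Theorem 2

The proof of Corollary 1 shows that $N^*(f)$ is comparable to $\int_0^1dx/(\Delta+\epsilon)$ for $\frac12$-Lipschitz $f$.

**Lower bound.** We may assume $\epsilon<1/4$. For $\sqrt\epsilon\le t\le\epsilon^{1/4}$ and $a\in[0,1]$, let
$$f_{t,a}(x)=\tfrac12\max\{t-|x-a|,0\}.$$
Its integral is $O(1/t+\log(1/\epsilon))=O(1/t)$. Hence $N^*(f_{t,a})\le c_0/t$ for an absolute constant $c_0\ge1$.

The bump has height greater than $\epsilon$, so a certified run must evaluate in $(a-t,a+t)$. By Markov's inequality, it does so within $n(t)=10c_0G/t$ evaluations with probability at least $0.9$. Until then, the run coincides with the run on $f\equiv0$. So the same probability bound holds on $f\equiv0$, for every $a$.

Put $t_i=\epsilon^{1/4}(600c_0G)^{-i}$, and consider $i\ge1$ with $t_i\ge\sqrt\epsilon$. Draw $a$ uniformly from $[0,1/3]$. The first $n(t_{i-1})$ evaluations hit $(a-t_i,a+t_i)$ with probability at most $6t_in(t_{i-1})=0.1$. The same holds for $a'$ drawn uniformly from $[2/3,1]$.

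With probability at least $0.6$, the evaluations with indices in $(n(t_{i-1}),n(t_i)]$ therefore come within $t_i$ of both $a$ and $a'$. This takes travel at least $1/4$. These index ranges are disjoint, and there are $\lfloor\log(1/\epsilon)/(4\log(600c_0G))\rfloor$ of them, which proves the bound.

**Upper bound.** We use elimination in batches, as in Feng, Huang and Wang (2021). In pass $i\ge0$, evaluate from left to right the midpoints of the current intervals, which have length $G^{-i}$. Stop if $G^{-i}\le2\epsilon$. Otherwise discard the intervals whose midpoint is more than $G^{-i}/2$ below the best value seen, and split each survivor into $G$ equal parts.

The final evaluations form a certificate. There are $O(1+\log(1/\epsilon)/\log G)$ passes, each with travel at most 2.

An interval containing $x^*$ always survives. So $r=\Delta+\epsilon\le2G^{-i}$ on every interval that is split after pass $i$. The total number of split intervals is at most
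$$\sum_iG^i\operatorname{vol}\{r\le2G^{-i}\}\le4\int_0^1\frac{dx}{r(x)}.$$
Each of them causes $G$ evaluations, so the total is $O(G\,N^*(f))$. ∎
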